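\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,setspace,sectsty}
\sectionfont{\centering}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A.\arabic{alemma}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\pto}{\overset{p}{\rightarrow}}
\newcommand{\dto}{\overset{d}{\rightarrow}}

\begin{document}
\onehalfspacing

\title{\bf Forward Orthogonal Deviations GMM and Sharp Conditions for the Absence of Large Sample Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider GMM estimation of a dynamic panel regression in forward orthogonal deviations, with $n$ units, $T$ periods, and at most $q$ instruments per period. Under general heteroskedasticity, the estimator is known to have no asymptotic bias if $q\ln T/\sqrt{nT}\rightarrow 0$. This paper shows that the logarithm comes from replacing instruments between periods. If at most $k$ instruments enter or leave in a period, the worst-case bias is of order $q[1+\ln^+(kT/q)]/\sqrt{nT}$, with a matching lower bound. For lag instruments the logarithm therefore drops out of the condition, and the sharp rule that works for every $n$ is $q=o(T)$. This rule continues to hold when the almost sure bound used in earlier work is replaced by a moment condition, so GARCH errors are covered. The paper also gives the limiting bias, a joint limit normal approximation with no restriction on $n$ or $q$, and a modified estimator that is correctly centered for any number of instruments.
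\end{abstract}

\section{Introduction}

Alvarez and Arellano (2003) studied generalized method of moments (GMM) estimation of the autoregression
\begin{equation}\label{ar1}
y_{i,t}=\beta y_{i,t-1}+\eta_i+v_{i,t},\qquad |\beta|<1,
\end{equation}
after the effects $\eta_i$ are removed by forward orthogonal deviations (FOD). With $n$ units, $T$ periods, and every available lag used as an instrument, they found that $\sqrt{nT}(\widehat\beta-\beta)$ is centered near $-(1+\beta)\sqrt{T/n}$. Conventional confidence intervals are then unreliable unless $T/n$ is small. The usual remedy is to keep only recent lags, and so one would like to know exactly how many can be kept.

Bun and Kiviet (2006), Okui (2009), and Hsiao and Zhou (2017) analyze the effect of using fewer instruments, and Chernozhukov et al.\ (2024) select instruments by LASSO. The work closest to this paper is Phillips (2024) and its published revision, Phillips (2026). Let $q$ be the largest number of instruments in a period. For regressions with predetermined regressors, Phillips (2024, Theorem 1) shows that there is no asymptotic bias if
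\begin{equation}\label{old}
q\ln T/\sqrt{nT}\rightarrow0,
\end{equation}
and concludes that $q=O(T^\alpha)$ with $\alpha<1/2$ is safe for every $n$. Heteroskedasticity is allowed, provided certain conditional covariances are bounded with probability one (wp1). Phillips (2026, Theorem 3) extends (\ref{old}) to units that are not identically distributed. Theorems 1 and 2 of the revision give the limiting bias when all lags are used and remove the logarithm. Both require the conditional covariances to be nonrandom and constant over time, which in model (\ref{ar1}) rules out conditional and time series heteroskedasticity. Whether the logarithm is needed in general was left unresolved.

The answer depends on the \emph{turnover} of the instruments, that is, the number $k$ that enter or leave between consecutive periods. Theorem \ref{upper} replaces $\ln T$ in (\ref{old}) by $1+\ln^+(kT/q)$, where $\ln^+x:=\max(\ln x,0)$. Theorem \ref{lower} shows that this factor cannot be reduced. Lags of a fixed set of variables have bounded turnover, however many lags are used. For such instruments the sharp condition under Phillips's assumptions is $q/\sqrt{nT}\rightarrow0$, and the sharp condition valid for every $n$ is $q=o(T)$. For unrestricted instruments the logarithm is needed. Theorem \ref{upper} also allows the almost sure bound to be replaced by a moment bound. Theorem \ref{formula} gives the limiting bias under conditional heteroskedasticity, for any number of lags and any $T/n$.

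A bound on the bias does not by itself justify a confidence interval. The normal limit in Phillips (2024) is sequential, with $n\rightarrow\infty$ first, and so cannot reveal the effect of many instruments.\footnote{Phillips (2026) also reports a large $n$, large $T$ distribution result. I have not seen its final statement, and on this point I compare only with the 2024 version.} Theorem \ref{clt} is a joint limit result in which $n$ may be fixed or grow at any rate and the number of instruments is unrestricted. Theorem \ref{correct} removes the bias, when there is one, without changing the asymptotic variance.

\section{FOD GMM}

\subsection{The model and estimator}

The model is
\[
y_{i,t}=x_{i,t}'\beta+\eta_i+v_{i,t}\qquad(t=1,\ldots,T,\ i=1,\ldots,n),
\]
where $T\ge3$ and $x_{i,t}$ has a fixed dimension $K$. The distribution of the data may depend on $n$ and $T$. For $t\le T-1$, let
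\[
c_t:=\Big(\frac{T-t}{T-t+1}\Big)^{1/2},\qquad \kappa_t:=\frac{c_t}{T-t},\qquad
f_{t,s}:=\begin{cases}0&(s<t),\\ c_t&(s=t),\\ -\kappa_t&(t<s\le T).\end{cases}
\]
The FOD transformation of Arellano and Bover (1995) is $\ddot x_{i,t}:=\sum_sf_{t,s}x_{i,s}$, and $\ddot y_{i,t}$ and $\ddot v_{i,t}$ are defined in the same way. The matrix $F:=(f_{t,s})$ satisfies $FF'=I_{T-1}$, and $F'F$ subtracts the time mean. In particular, for any vectors $g_1,\ldots,g_{T-1}$,
\begin{equation}\label{iso}
\sum_{s=1}^T\Big(\sum_tf_{t,s}g_t\Big)\Big(\sum_tf_{t,s}g_t\Big)'=\sum_{t=1}^{T-1}g_tg_t'.
\end{equation}

Let $z_{i,t}$ be the instruments for period $t$. Stack the $n$ units by rows to form $Z_t$, $\ddot X_t$, $\ddot y_t$, and $\ddot v_t$. Let $P_t$ be the orthogonal projection onto the column space of $Z_t$, and let $q_t:=\rank(Z_t)$. Full column rank is not required. The $i$th diagonal entry of $P_t$, denoted by $h_{i,t}$, is the leverage of unit $i$. The FOD GMM estimator is
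\[
\widehat\beta:=\Big(\sum_{t=1}^{T-1}\ddot X_t'P_t\ddot X_t\Big)^{-1}\sum_{t=1}^{T-1}\ddot X_t'P_t\ddot y_t .
\]
Thus $\sqrt{nT}(\widehat\beta-\beta)=A_{n,T}^{-1}b_{n,T}$, where
\[
A_{n,T}:=\frac1{nT}\sum_{t=1}^{T-1}\ddot X_t'P_t\ddot X_t,\qquad
b_{n,T}:=\frac1{\sqrt{nT}}\sum_{t=1}^{T-1}\ddot X_t'P_t\ddot v_t .
\]
Following Phillips (2024), set $\theta_{n,T}:=A_{n,T}^{-1}E(b_{n,T})$, and say that there is no asymptotic bias if $\theta_{n,T}\pto0$.

The instruments are summarized by nonrandom integers $1\le k\le q\le n$ such that, wp1,
\begin{equation}\label{turn}
\max_tq_t\le q,\qquad \rank(Z_{t-1},Z_t)\le\min(q_{t-1},q_t)+k\quad(2\le t\le T-1).
\end{equation}
The second inequality holds if at most $k$ columns are added and at most $k$ are dropped each period. It always holds with $k=q$. If the instruments are the $\min(t,L)$ most recent lags of $J$ variables, with $L\le T-1$, we can take $q=\min(n,JL)$ and $k=\min(n,J)$. When $J$ is fixed, I call these \emph{lag instruments}. They have $k=O(1)$ and $q=O(T)$, and $L=T-1$ corresponds to using all lags.

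Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_{\op}$ is the operator norm, and $\|Y\|_p$ is the $L^p$ norm of the random variable $\|Y\|$.

\subsection{When there is no asymptotic bias}

Let $\F_{i,1}\subset\cdots\subset\F_{i,T+1}$ be $\sigma$-fields representing the information about unit $i$. The feedback from the period $t$ error to later regressors is
\[
\Gamma_{i,t}:=\sum_{s=t+1}^TE(x_{i,s}v_{i,t}\mid\F_{i,t}),\qquad \Gamma_{i,T}:=0.
\]
The main result uses four conditions.
\begin{itemize}
\item[A1:] $x_{i,t}$ and $z_{i,t}$ are $\F_{i,t}$-measurable, $v_{i,t}$ is $\F_{i,T+1}$-measurable, and $\F_{1,T+1},\ldots,\F_{n,T+1}$ are independent.
\item[A2:] $x_{i,t}$ and $v_{i,t}$ have finite second moments, and $E(v_{i,t}\mid\F_{i,t})=0$.
\item[A3:] $A_{n,T}\pto A$, a nonrandom positive definite matrix.
\item[A4:] For some fixed $p\in[2,\infty]$ and $M<\infty$, $\|\Gamma_{i,t}\|_p\le M$ for all $i$ and $t$.
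\end{itemize}

The assumptions of Phillips (2024, Theorem 1) and of Phillips (2026, Theorem 3) imply A1--A4 with $p=\infty$. To see this, let $\F_{i,t}$ be generated by the unit's regressors and instruments through period $t\le T$, and let $\F_{i,T+1}$ be generated by all of its variables.

Finite $p$ admits more models. In (\ref{ar1}), for example, suppose $\F_{i,t}$ contains $\eta_i$ and the past errors. Then
\[
\Gamma_{i,t}=\frac{1-\beta^{T-t}}{1-\beta}\,E(v_{i,t}^2\mid\F_{i,t}).
\]
The choice $p=\infty$ requires a bounded conditional variance, which excludes the usual GARCH models. The choice $p=2$ requires only that $E(v_{i,t}^4)$ be bounded.

The bias is governed by the random vector
\begin{equation}\label{B}
B_{n,T}:=\sum_{t=1}^{T-1}\sum_{i=1}^n\frac{h_{i,t}}{T-t+1}\Big(\Gamma_{i,t}-\frac1{T-t}\sum_{r=t+1}^T\Gamma_{i,r}\Big).
\end{equation}

\begin{theorem}\label{upper}
Assume A1, A2, and A4, and let $\lambda:=1+\ln^+(kT/q)$. Then $E(b_{n,T})=-E(B_{n,T})/\sqrt{nT}$, and
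\begin{equation}\label{bound}
\frac{\|B_{n,T}\|_p}{\sqrt{nT}}\le25M\Big(\frac nq\Big)^{1/p}\frac{q\lambda}{\sqrt{nT}} .
\end{equation}
If A3 also holds, then $\theta_{n,T}\pto0$ whenever the right-hand side of (\ref{bound}) tends to zero. The right-hand side tends to zero in each of the following cases:
\begin{itemize}
\item[(a)] $k=O(1)$ and $q/T\rightarrow0$, for any $n$;
\item[(b)] $k=O(1)$ and $q/\sqrt{nT}\rightarrow0$, provided that either $p=\infty$, or $p>2$ and $q=O(T)$;
\item[(c)] $q(\ln T)^2/T\rightarrow0$, for any $n$ and $k$.
\end{itemize}
\end{theorem}

All proofs are in the appendix.

Setting $p=\infty$ and $k=q$ recovers (\ref{old}). Case (b) deletes the logarithm for all lag instruments, with no stationarity or homoskedasticity. When every lag is used it requires only $T/n\rightarrow0$. This is the condition Alvarez and Arellano found for the homoskedastic autoregression, whereas (\ref{old}) requires $T(\ln T)^2/n\rightarrow0$.

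Case (a) raises the number of instruments that is safe for every $n$ from below $T^{1/2}$ to $o(T)$. Part of this gain is elementary: because $q\le n$, case (c) with $p=\infty$ already follows from (\ref{old}). Reaching $o(T)$, and doing so with $p=2$, requires (\ref{bound}).

The idea behind the bound is that the weights on the $\Gamma_{i,t}$s in (\ref{B}) nearly cancel when each unit's leverage changes slowly. Changing $k$ instruments moves the leverages by at most $2k$ in total, whatever the distribution of the instruments. The leverages therefore need about $q/k$ periods to change substantially, and only horizons between $q/k$ and $T$ contribute to the logarithm.

\subsection{When there is asymptotic bias}

The next result shows that the order $q\lambda/\sqrt{nT}$ is attained.

\begin{theorem}\label{lower}
There is an absolute constant $c>0$ with the following property. Let $k\ge1$, $1\le L\le T-1$, $q=kL$, and $n\ge32q$. There is a panel of the form (\ref{ar1}), with i.i.d.\ units and conditional error variances in $[1/32,1]$, such that
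\begin{itemize}
\item[(i)] the instruments are the $\min(t,L)$ most recent lags of $k$ variables, one of which is $y_{i,t}$;
\item[(ii)] A1, A2, and A4 hold with $p=\infty$ and $M=1$; and
\item[(iii)] $E(b_{n,T})\le-c\,q\lambda/\sqrt{nT}$.
\end{itemize}
Along any sequence of these panels with $T\rightarrow\infty$, A3 holds. Moreover, unless $q\lambda/\sqrt{nT}\rightarrow0$, there is asymptotic bias, and $\sqrt{nT}(\widehat\beta-\beta)$ does not converge in distribution to any law with mean zero.
\end{theorem}

Thus, for $p=\infty$ and $n\ge32q$, the bound (\ref{bound}) is exact up to a constant for every turnover and window length. Taking $k$ fixed shows that the rate in case (b) cannot be relaxed. Taking also $n=32q$ does the same for case (a). Taking $L=1$ shows that the logarithm in (\ref{old}) is needed for unrestricted instruments and, with $n=32q$, that case (c) is sharp. I do not claim that the factor $(n/q)^{1/p}$ is best possible for finite $p$.

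The error variances in Theorem \ref{lower} are chosen to suit the window length. When feedback instead averages to a common value over time, the bias has a simple form.
\begin{itemize}
\item[A5:] There are a fixed vector $\gamma$ and a fixed sequence of real numbers $\varepsilon_m\downarrow0$ such that $\|m^{-1}\sum_{r=t}^{t+m-1}\Gamma_{i,r}-\gamma\|_2\le\varepsilon_m$ for all $i$ and all $1\le t\le T-m$.
\end{itemize}
From here on, $T\rightarrow\infty$, and $n=n_T\ge1$ is an arbitrary sequence.

\begin{theorem}\label{formula}
Assume A1--A3 and A5, and let $k=O(1)$ and $q=O(T)$. Then $E\|B_{n,T}-q_{T-1}\gamma\|=o(\sqrt{nT})$, and
\[
\theta_{n,T}=-\frac{E(q_{T-1})}{\sqrt{nT}}\,A^{-1}\gamma+o_p(1).
\]
\end{theorem}

For every such process with $\gamma\neq0$, asymptotic bias is therefore absent if and only if $E(q_{T-1})/\sqrt{nT}\rightarrow0$. Phillips (2026, Theorem 1) obtains this formula when $q_t=Kt$, $KT/n$ has a limit in $[0,1]$, and the conditional covariances are nonrandom and constant over time.

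\subsection{A joint limit result}

Let $\F_t$ be generated by $\F_{1,t},\ldots,\F_{n,t}$, and write $E_t:=E(\,\cdot\mid\F_t)$. Define
\[
d_{i,t}:=\sum_{s=t+1}^T(E_{t+1}x_{i,s}-E_tx_{i,s}),\qquad X_t^e:=E_t\ddot X_t,\qquad a_{i,s}:=\sum_{t=1}^{T-1}f_{t,s}(P_tX_t^e)_i ,
\]
where $(\cdot)_i$ is the $i$th row, written as a column. The vector $d_{i,t}$ is the one-period revision in the forecast of the sum of future regressors. The vector $a_{i,s}$ is $\F_s$-measurable. It is the weight on $v_{i,s}$ in the leading term of $\sqrt{nT}\,b_{n,T}$.
\begin{itemize}
\item[A6:] $v_{i,t}$ is $\F_{i,t+1}$-measurable, and for some fixed $M<\infty$ we have $E_t(v_{i,t}^4)\le M$ wp1, $E\|d_{i,t}\|^4\le M$, and $E\|\ddot x_{i,t}\|^4\le M$.
\item[A7:] $\Omega_{n,T}:=(nT)^{-1}\sum_{i=1}^n\sum_{s=1}^Ta_{i,s}a_{i,s}'E_s(v_{i,s}^2)\pto\Omega$, a nonrandom matrix.
\end{itemize}

Assumption A6 places no moment or eigenvalue condition on the instruments. Unlike A4, it does bound the conditional error variance. It implies $\Gamma_{i,t}=E_t(d_{i,t}v_{i,t})$, and hence A4 with $p=4$. Assumption A7 says that the conditional variance of the leading term converges. If $E_t(v_{i,t}^2)$ equals a constant $\sigma^2$, then A7 follows from A1--A3 and A6, with $\Omega=\sigma^2A$. Section \ref{examples} verifies it under conditional heteroskedasticity.

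To estimate $\Omega$, take a preliminary estimator $\beta^\circ$, and set
\[
\widehat a_{i,s}:=\sum_{t=1}^{T-1}f_{t,s}(P_t\ddot X_t)_i,\qquad
\widehat\Omega:=\frac1{nT}\sum_{i=1}^n\sum_{s=1}^{T-1}\widehat a_{i,s}\widehat a_{i,s}'(\ddot y_{i,s}-\ddot x_{i,s}'\beta^\circ)^2 .
\]

\begin{theorem}\label{clt}
Assume A1--A3, A6, and A7. As $T\rightarrow\infty$, with no restriction on $n$, $q$, or $k$,
\[
\sqrt{nT}(\widehat\beta-\beta)+A_{n,T}^{-1}\frac{B_{n,T}}{\sqrt{nT}}\dto N(0,A^{-1}\Omega A^{-1}).
\]
If $\sqrt{nT}(\beta^\circ-\beta)=O_p(1)$, then $\widehat\Omega\pto\Omega$.
\end{theorem}

In cases (a)--(c) of Theorem \ref{upper} the centering term vanishes. We may then take $\beta^\circ=\widehat\beta$, and if $\Omega$ is nonsingular, normal confidence intervals based on $A_{n,T}^{-1}\widehat\Omega A_{n,T}^{-1}$ have correct asymptotic coverage. This includes the case of fixed $n$.

\subsection{Removing the bias}

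Only the diagonal of $P_t$ appears in (\ref{B}). The bias arises because a unit's own future regressors enter its fitted value. This suggests replacing the forward mean by a backward mean in that one term. Let
\[
\tilde x_{i,t}:=c_t\Big(x_{i,t}-\frac1t\sum_{s=1}^tx_{i,s}\Big),\qquad H_t:=\operatorname{diag}(h_{1,t},\ldots,h_{n,t}),
\]
stack the $\tilde x_{i,t}'$s to form $\tilde X_t$, and define
\[
\check X_t:=(P_t-H_t)\ddot X_t+H_t\tilde X_t,\qquad
\check\beta:=\Big(\sum_{t=1}^{T-1}\check X_t'\ddot X_t\Big)^{-1}\sum_{t=1}^{T-1}\check X_t'\ddot y_t .
\]

Both ingredients are known. Deleting the diagonal is the jackknife device of Angrist et al.\ (1999), which Hsiao and Zhou (2018) apply to dynamic panels. Backward-filtered instruments are used by Hayakawa et al.\ (2019), and $\check\beta$ is a version of their estimator when $P_t=I_n$. Mikusheva et al.\ (2026) study other exactly centered estimators with internal instruments. Combining the two ingredients with leverage weights preserves the asymptotic variance of $\widehat\beta$ for any instrument set. The only further requirement is that past and future means agree on average.
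\begin{itemize}
\item[A8:] $(nT)^{-1}\sum_{i=1}^n\sum_{t=1}^{T-1}E\|\tilde x_{i,t}-\ddot x_{i,t}\|^2\rightarrow0$.
\end{itemize}

\begin{theorem}\label{correct}
Assume A1--A3 and A6--A8. As $T\rightarrow\infty$, with no restriction on $n$, $q$, or $k$,
\[
\sqrt{nT}(\check\beta-\beta)\dto N(0,A^{-1}\Omega A^{-1}),
\]
and $\widehat\Omega\pto\Omega$ when $\beta^\circ=\check\beta$.
\end{theorem}

\section{Examples}\label{examples}

Assumptions A3 and A7 are stated in terms of sample quantities. The next lemma derives them, and the other assumptions, for a class that includes stationary panel autoregressions and vector autoregressions.

\begin{lemma}\label{linear}
Let the units be i.i.d., with
\[
x_{i,t}=\mu_i+\xi_{i,t},\qquad \xi_{i,t}=\sum_{j\ge1}\Psi_j\epsilon_{i,t-j},\qquad\sum_{j\ge1}\|\Psi_j\|<\infty,\qquad E\|\mu_i\|^2<\infty.
\]
Suppose $\{\epsilon_{i,t}\}$ is strictly stationary and ergodic, has finite fourth moments, and has first entry $v_{i,t}$. Its law and the $\Psi_j$s do not depend on $n$ or $T$. Let $\F_{i,t}=\sigma(\mu_i,\epsilon_{i,s}:s<t)$. Suppose that $E(\epsilon_{i,t}\mid\F_{i,t})=0$ and that $z_{i,t}$ is $\F_{i,t}$-measurable. Then, as $T\rightarrow\infty$ with $n$ arbitrary:
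\begin{itemize}
\item[(i)] A1, A2, A4 with $p=2$, A5, and A8 hold, and $\gamma=\sum_j\Psi_jE(\epsilon_{i,t}v_{i,t})$.
\item[(ii)] Suppose also that $E(\xi_{i,t}\xi_{i,t}')$ is positive definite and that $z_{i,t}$ includes $x_{i,s}$ for $t-\min(t,L)<s\le t$, where $L\rightarrow\infty$. Then A3 holds with $A=E(\xi_{i,t}\xi_{i,t}')$.
\item[(iii)] If, in addition to the conditions in (ii), $E(v_{i,t}^4\mid\F_{i,t})$ is bounded by a constant, then A6 and A7 hold with $\Omega=E(v_{i,t}^2\xi_{i,t}\xi_{i,t}')$.
\end{itemize}
\end{lemma}

Consider the stationary autoregression (\ref{ar1}) under the conditions of the lemma. Use up to $L\le T-1$ lags of $y_{i,t}$ as instruments, with $L\rightarrow\infty$, and suppose $Z_{T-1}$ has rank $\min(n,L)$ wp1. Here $A^{-1}\gamma=1+\beta$, so Theorems \ref{formula} and \ref{clt} give
\[
\sqrt{nT}(\widehat\beta-\beta)+(1+\beta)\frac{\min(n,L)}{\sqrt{nT}}\dto N\Big(0,\frac{E(v_{i,t}^2\xi_{i,t}^2)}{[E(\xi_{i,t}^2)]^2}\Big).
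\]
Under conditional homoskedasticity the variance is $1-\beta^2$. The choice $L=T-1\le n$ then gives the result of Alvarez and Arellano (2003). For $L\ge n$ the bias is $-(1+\beta)\sqrt{n/T}$, which is the bias of the fixed effects estimator (Hahn and Kuersteiner, 2002). One formula covers these two cases and every shorter growing window.

\section{Conclusion}

The large sample bias of FOD GMM depends on how many instruments are used in a period and on how quickly they are replaced. With lag instruments there is no asymptotic bias for any $n$ as long as the number of lags is $o(T)$, even under general heteroskedasticity. With unrestricted instruments the corresponding number is $o(T/(\ln T)^2)$. Neither rate can be improved. Under additional moment and variance conditions, the normal approximation is valid in joint limits below these thresholds, and the modified estimator extends it to any number of instruments. These are analytical results, and the finite sample performance of the modified estimator has not been examined here.

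\section*{Appendix: Proofs}

The letter $C$ denotes a constant that does not depend on $n$, $T$, or the instruments. By A1, the units are conditionally independent given $\F_t$, and $E_tY=E(Y\mid\F_{i,t})$ for integrable $\F_{i,T+1}$-measurable $Y$. The following identities are used repeatedly:
\begin{equation}\label{kappa}
c_t\kappa_t=(T-t)\kappa_t^2=\frac1{T-t+1},\qquad\sum_{t<r}\kappa_t^2=\frac1{T-r+1}-\frac1T .
\end{equation}
Collecting the coefficient of each $\Gamma_{i,r}$ in (\ref{B}) gives
\begin{equation}\label{w}
B_{n,T}=\sum_{r=1}^{T-1}\sum_{i=1}^nw_{i,r}\Gamma_{i,r},\qquad w_{i,r}:=\frac{h_{i,r}}{T-r+1}-\sum_{t<r}\kappa_t^2h_{i,t}.
\end{equation}
Theorems \ref{upper} and \ref{formula} use only the first of the next three lemmas.

\begin{alemma}\label{lev}
Let $L_*:=\min(T,q/k)$ and $j:=T-r+1$. Then, wp1,
\begin{itemize}
\item[(i)] $\sum_i|h_{i,r}-h_{i,r-1}|\le2k$ and $w_{i,r}-w_{i,r-1}=(h_{i,r}-h_{i,r-1})/j$ for $r\ge2$;
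\item[(ii)] $\max_i|w_{i,r}|\le1/j$ and $\sum_i|w_{i,r}|\le(5q/j)\min(1,j/L_*)^{1/2}$.
\end{itemize}
Moreover, $\rho_r:=j^{-1}\min(1,j/L_*)^{1/4}$ satisfies $\sum_{r=1}^{T-1}\rho_r\le5\lambda$.
\end{alemma}

\noindent\emph{Proof}: Let $\Pi$ be the projection onto the column space of $(Z_{r-1},Z_r)$. The matrices $\Pi-P_{r-1}$ and $\Pi-P_r$ are projections, and by (\ref{turn}) each has trace at most $k$. Their diagonals are nonnegative and their difference is $P_r-P_{r-1}$. This proves the inequality in (i). The identity in (i) follows from (\ref{w}) and $\kappa_{r-1}^2=1/j-1/(j+1)$.

By (\ref{kappa}), each of the two terms defining $w_{i,r}$ lies in $[0,1/j]$ and sums over $i$ to at most $q/j$. Hence $|w_{i,r}|\le1/j$ and $\sum_i|w_{i,r}|\le2q/j$. Also,
\[
w_{i,r}=\frac{h_{i,r}}T+\sum_{t<r}\kappa_t^2(h_{i,r}-h_{i,t}),
\]
and (i) gives $\sum_i|h_{i,r}-h_{i,t}|\le2\min\{q,k(r-t)\}\le2\sqrt{qk(T-t)}$. Put $l=T-t$, and note that $1/[\sqrt l\,(l+1)]\le2[l^{-1/2}-(l+1)^{-1/2}]$. Then
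\[
\sum_i|w_{i,r}|\le\frac qT+2\sqrt{qk}\sum_{l\ge j}\frac1{\sqrt l\,(l+1)}\le\frac qT+4\sqrt{\frac{qk}j}\le\frac{5q}{\sqrt{jL_*}} .
\]
The last step uses $k\le q/L_*$ and $jL_*\le T^2$. This proves (ii). Finally, $L_*\ge1$ and $1+\ln(T/L_*)=\lambda$, so
\[
\sum_r\rho_r\le L_*^{-1/4}\sum_{1\le j\le L_*}j^{-3/4}+\sum_{L_*<j\le T}j^{-1}\le4+\lambda\le5\lambda .
\]

\begin{alemma}\label{four}
Assume A1. Let $e_r=(e_{1,r},\ldots,e_{n,r})'$, where $e_{i,r}$ is $\F_{i,r+1}$-measurable, $E_re_{i,r}=0$, and $Ee_{i,r}^4\le M$. Let $W_r$ be an $\F_r$-measurable $n\times n$ matrix with $\|W_r\|_{\op}\le\nu_r$, where $\nu_r$ is nonrandom. Then $N:=\sum_rW_re_r$ satisfies $\sum_iEN_i^4\le CMn(\sum_r\nu_r^2)^2$.
\end{alemma}

\noindent\emph{Proof}: Order the pairs $(r,j)$ lexicographically. Pass from $\F_r$ to $\F_{r+1}$ by adding $\F_{1,r+1},\ldots,\F_{n,r+1}$ one at a time. For fixed $i$, the terms $W_{r,ij}e_{j,r}$ are then martingale differences. Burkholder's inequality (Hall and Heyde, 1980, Theorem 2.10) states that $E(\sum Y_l)^4\le CE(\sum Y_l^2)^2$ for martingale differences $Y_l$. Every row and column of $W_r$ has squared length at most $\nu_r^2$. By the Cauchy--Schwarz inequality, therefore,
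\[
EN_i^4\le CE\Big(\sum_{r,j}W_{r,ij}^2e_{j,r}^2\Big)^2\le C\Big(\sum_r\nu_r^2\Big)E\sum_{r,j}W_{r,ij}^2e_{j,r}^4 .
\]
Summing over $i$ and using the bound on the columns gives the result.

\medskip
The next proof combines two standard devices: a decomposition into forecast revisions, in the manner of Gordin (1969), and the splitting of a bilinear form into martingales, as in Chao et al.\ (2012).

\begin{alemma}\label{expand}
Assume A1, A2, and A6. Let $R_t:=\ddot X_t-X_t^e$ and $S:=\sum_{i=1}^n\sum_{s=1}^Ta_{i,s}v_{i,s}$. Then
\begin{itemize}
\item[(i)] $E\|\sum_{i,t}g_{i,t}\ddot v_{i,t}\|^2\le C\sum_{i,t}E\|g_{i,t}\|^2$ for any $\F_t$-measurable vectors $g_{i,t}$, and $E\|S\|^2\le CnT$;
\item[(ii)] $\sum_tE\|R_t\|^2\le Cn\ln T$, and $A_{n,T}-(nT)^{-1}\sum_tX_t^{e\prime}P_tX_t^e\pto0$ as $T\rightarrow\infty$;
\item[(iii)] $\sqrt{nT}\,b_{n,T}=S-B_{n,T}+U$, where $E\|U\|^2\le Cn\ln T$;
\item[(iv)] $E\|\sum_tR_t'(P_t-H_t)\ddot v_t\|^2\le Cn\ln T$.
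\end{itemize}
\end{alemma}

\noindent\emph{Proof}: The sum in (i) equals $\sum_{i,s}(\sum_{t\le s}f_{t,s}g_{i,t})v_{i,s}$. Its terms are uncorrelated and $E_sv_{i,s}^2\le\sqrt M$, so (\ref{iso}) gives the first claim. The second follows because $S=\sum_tX_t^{e\prime}P_t\ddot v_t$ and $E\|P_tX_t^e\|^2\le E\|\ddot X_t\|^2\le Cn$.

The remaining moment bounds can be proved one regressor at a time, so take $K=1$. Let $d_r$ and $v_s$ stack the $d_{i,r}$s and $v_{i,s}$s. Summing $x_{i,s}-E_tx_{i,s}=\sum_{r=t}^{s-1}(E_{r+1}-E_r)x_{i,s}$ over $s>t$ gives
\begin{equation}\label{R}
R_t=-\kappa_t\sum_{r=t}^{T-1}d_r .
\end{equation}
The $d_r$s are martingale differences, so $E\|R_t\|^2\le Cn/(T-t+1)$. This proves the first part of (ii), and the Cauchy--Schwarz inequality gives the second.

Now let $Q_t$ be either $P_t$ or $P_t-H_t$. In both cases $Q_t$ is symmetric and $\F_t$-measurable. Also $\|Q_t\|_{\op}\le1$, because $P_t$ and $H_t$ lie between $0$ and $I_n$. By (\ref{R}),
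\[
\sum_tR_t'Q_t\ddot v_t=-\sum_{r=1}^{T-1}\sum_{s=1}^Td_r'W_{r,s}v_s,\qquad W_{r,s}:=\sum_{t\le\min(r,s)}\kappa_tf_{t,s}Q_t .
\]
With $l=\min(r,s)$, the matrix $W_{r,s}$ is $\F_l$-measurable, and (\ref{kappa}) gives $\|W_{r,s}\|_{\op}\le2/(T-l+1)$.

The terms with $r<s$ add to $\sum_sN_s'v_s$, where $N_s:=\sum_{r<s}W_{r,s}d_r$ is $\F_s$-measurable. Lemma \ref{four} gives $\sum_iEN_{i,s}^4\le Cn/(T-s+1)^2$. By orthogonality and the Cauchy--Schwarz inequality,
\[
E\Big(\sum_sN_s'v_s\Big)^2=\sum_{s,i}E(N_{i,s}^2v_{i,s}^2)\le\sum_s\frac{Cn}{T-s+1}\le Cn\ln T .
\]
This argument uses only unconditional fourth moments. It therefore applies to the terms with $r>s$, with $d$ and $v$ interchanged.

For $r=s$, write $W=W_{r,r}$ and omit the period subscript. Then
\[
d'Wv-\sum_iW_{ii}\Gamma_i=\sum_iW_{ii}(d_iv_i-\Gamma_i)+\sum_{i<j}W_{ij}(d_iv_j+d_jv_i).
\]
Given $\F_r$, the summands on the right have mean zero and are uncorrelated. The conditional variance is thus at most
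\[
2\sum_{i,j}W_{ij}^2E_r(d_i^2v_j^2)\le\|W\|_{\op}^2\sum_iE_r(d_i^4+v_i^4).
\]
These centered terms are martingale differences in $r$, so their sum has second moment at most $Cn\sum_r(T-r+1)^{-2}\le Cn$.

If $Q_t=P_t$, the diagonal entries of $W_{r,r}$ are the $w_{i,r}$s. The centering terms then add to $B_{n,T}$ by (\ref{w}), which proves (iii). If $Q_t=P_t-H_t$, the diagonal entries are zero, which proves (iv).

\subsection*{Theorem \ref{upper} proof}

The calculation of the mean follows Phillips (2024). By A2 and iterated expectations, $E_t\ddot v_{j,t}=0$. Conditional independence then gives $E_t(\ddot x_{i,t}\ddot v_{j,t})=0$ for $i\ne j$, and so
\[
E_t(\ddot X_t'P_t\ddot v_t)=\sum_ih_{i,t}E_t(\ddot x_{i,t}\ddot v_{i,t}).
\]
We have $E_t(x_{i,s}v_{i,r})=0$ for $t\le s\le r$. Hence $E_t(\ddot x_{i,t}v_{i,r})=-\kappa_tE_t\Gamma_{i,r}$ for $r\ge t$, and
\[
E_t(\ddot x_{i,t}\ddot v_{i,t})=-E_t\Big(c_t\kappa_t\Gamma_{i,t}-\kappa_t^2\sum_{r>t}\Gamma_{i,r}\Big).
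\]
Together with (\ref{kappa}), this gives $E(b_{n,T})=-E(B_{n,T})/\sqrt{nT}$.

For finite $p$, H\"older's inequality, Lemma \ref{lev}(ii), and $1-1/p\ge1/2$ give
\begin{align*}
\Big\|\sum_iw_{i,r}\Gamma_{i,r}\Big\|&\le\Big(\sum_i|w_{i,r}|\Big)^{1-1/p}\Big(\max_i|w_{i,r}|\sum_i\|\Gamma_{i,r}\|^p\Big)^{1/p}\\
&\le5q^{1-1/p}\rho_r\Big(\sum_i\|\Gamma_{i,r}\|^p\Big)^{1/p}.
\end{align*}
For $p=\infty$ the same bound holds with $\max_i\|\Gamma_{i,r}\|$ as the last factor. In either case the last factor has $L^p$ norm at most $Mn^{1/p}$. Minkowski's inequality, (\ref{w}), and $\sum_r\rho_r\le5\lambda$ now give (\ref{bound}). Under A3, $A_{n,T}^{-1}=O_p(1)$, which gives the statement about $\theta_{n,T}$.

Apart from its constant, the right-hand side of (\ref{bound}) equals
\begin{equation}\label{rate}
(q/n)^{1/2-1/p}\,(q/T)^{1/2}\,[1+\ln^+(kT/q)] .
\end{equation}
The first factor is at most one. Case (a) follows because $\sqrt x\ln x\rightarrow0$ as $x\downarrow0$. Case (c) follows because $\lambda\le1+\ln T$.

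In case (b), every subsequence has a further subsequence along which $q/T$ either tends to zero or is bounded away from zero. The first possibility is case (a). Under the second, $\lambda=O(1)$ and $q/n=[q^2/(nT)](T/q)\rightarrow0$. Then (\ref{rate}) is $O(q/\sqrt{nT})$ if $p=\infty$, and it is $O((q/n)^{1/2-1/p})$ if $q=O(T)$. Under either proviso in (b), it tends to zero.

\subsection*{Theorem \ref{lower} proof}

\emph{The design.} Let $\omega_t:=(-1)^{\lfloor t/(10L)\rfloor}$ for $t\ge0$, so that $\omega_t$ is constant on blocks of $10L$ periods. Let the $g_i$s be independent, each equal to $1$ or $-1$ with probability $1/2$. For a number $\chi\in\{0,1\}$ chosen below, set
\[
\sigma_{i,t}^2:=(33+31\chi g_i\omega_t)/64 .
\]
Given the $g_i$s, let the vectors $\zeta_{i,t}\sim N(0,\sigma_{i,t}^2I_k)$ be independent over $i$ and $t=0,\ldots,T$. Take $\beta=0$ and $\eta_i=0$, and let $y_{i,t}=v_{i,t}$ be the first entry of $\zeta_{i,t}$. The instruments in period $t$ are $\zeta_{i,t-1},\ldots,\zeta_{i,t-\min(t,L)}$, so $q_t=k\min(t,L)$ wp1.

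With $\F_{i,t}=\sigma(g_i,\zeta_{i,s}:s<t)$, we have $d_{i,t}=v_{i,t}$ and $\Gamma_{i,t}=\sigma_{i,t}^2$ for $t\le T-1$. Hence (i), (ii), and A6 hold, and $\lambda=1+\ln(T/L)$. By iterated expectations, (ii) also holds if $g_i$ is left out of $\F_{i,t}$.

Define $J_t:=\sum_ig_ih_{i,t}$ and $G_t:=(T-t+1)^{-1}\sum_{r=t}^{T-1}\omega_r$, with $G_T=0$. Then (\ref{B}) becomes $B_{n,T}=(33B_0+31\chi B_1)/64$, where
\[
B_0=\sum_{t=1}^{T-1}\kappa_t^2q_t\ge\frac q2,\qquad
B_1=\sum_{t=1}^{T-1}J_t\frac{\omega_t-G_{t+1}}{T-t+1}=\sum_{t=1}^{T-1}J_t(G_t-G_{t+1}).
\]

\emph{A lower bound for $E(B_1)$.} Suppose $\chi=1$ and $T\ge20L$. Let $\tau$ be the multiple of $10L$ with $10L\le T-\tau<20L$. We have $|J_t|\le q$ and $|G_t|\le1$, and Lemma \ref{lev}(i) gives $|J_t-J_{t-1}|\le2k$. By summation by parts,
\[
\Big|\sum_{t=\tau}^{T-1}J_t(G_t-G_{t+1})\Big|=\Big|J_\tau G_\tau+\sum_{t=\tau+1}^{T-1}(J_t-J_{t-1})G_t\Big|\le41q .
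\]
Also $|G_{t+1}|\le10L/(T-t)$, so $\sum_{t<\tau}|J_tG_{t+1}|/(T-t+1)\le10Lq\sum_{t<\tau}\kappa_t^2\le q$. Therefore
\begin{equation}\label{B1}
B_1\ge\sum_{t=1}^{\tau-1}\frac{\omega_tJ_t}{T-t+1}-42q .
\end{equation}

Suppose $t$ is among the last $9L$ periods of its block. Then all of its instruments are dated in that block. Given the $g_i$s, the rows of $Z_t$ are independent. They are $N(0,I_q)$ for the $N_+$ units with $g_i\omega_t=1$, and $N(0,I_q/32)$ for the others. Let $h_-\le q$ be the total leverage of the others, so that $\omega_tJ_t=q-2h_-$.

Chebyshev's inequality gives $\Pr(N_+<n/4)\le4/n\le1/8$. If $N_+\ge n/4$, then $N_+-q-1\ge3n/16$. Let $Z_+$ consist of the $N_+$ rows with unit variance. We have $(Z_t'Z_t)^{-1}\le(Z_+'Z_+)^{-1}$, and the inverse Wishart matrix on the right has conditional mean $I_q/(N_+-q-1)$. On this event, therefore,
\[
E(h_-\mid g_1,\ldots,g_n)\le\frac{(n-N_+)q}{32(N_+-q-1)}\le\frac q8 .
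\]
It follows that $E(h_-)\le q/4$ and $E(\omega_tJ_t)\ge q/2$. For every other $t$, use $\omega_tJ_t\ge-q$.

The weights $1/(T-t+1)$ increase with $t$, so the last $9L$ periods of each block carry at least nine tenths of the block's weight. The total weight in (\ref{B1}) is at least $\ln[(T+1)/(T-\tau+2)]\ge\ln[T/(21L)]$. Hence
\[
E(B_1)\ge q\{0.35\ln[T/(21L)]-42\}.
\]
There is thus an absolute constant $C_0\ge20$ such that $E(B_1)\ge q\lambda/4$ whenever $T/L\ge C_0$. Choose $\chi=1$ in that case. If $T/L<C_0$, choose $\chi=0$, and note that $B_0\ge q\lambda/[2(1+\ln C_0)]$. In both cases $E(B_{n,T})\ge cq\lambda$ for an absolute $c>0$, which proves (iii).

\emph{Assumption A3.} The entries of $X_t^e$ are $c_ty_{i,t-1}$, so $P_tX_t^e=X_t^e$. By Lemma \ref{expand}(ii), $A_{n,T}=(nT)^{-1}\sum_{i,t}c_t^2y_{i,t-1}^2+o_p(1)$. Given the $g_i$s, this average has variance $O(1/(nT))$ and mean
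\[
(33+31\chi\bar g\bar\omega)/64+O(\ln T/T),\qquad \bar g:=\frac1n\sum_ig_i,\quad\bar\omega:=\frac1T\sum_{t=0}^{T-2}\omega_t .
\]
Because $|\bar\omega|\le\min(1,10L/T)$, we have $E(\bar g\bar\omega)^2\le10L/(nT)\le1/T$. So A3 holds with $A=33/64$.

\emph{The limit distribution.} Suppose $q\lambda/\sqrt{nT}$ does not tend to zero. By (iii) and A3, $\theta_{n,T}$ does not converge in probability to zero. Pass to a subsequence along which $q\lambda/\sqrt{nT}$ has a limit in $(0,\infty]$. By Lemma \ref{expand}, $b_{n,T}+B_{n,T}/\sqrt{nT}$ is bounded in $L^2$. By Theorem \ref{upper}, $|B_{n,T}|\le25q\lambda$ wp1.

If the limit is finite, $b_{n,T}$ is bounded in $L^2$ and hence uniformly integrable. Every weak limit of $b_{n,T}$ then has a negative mean, by (iii). If the limit is infinite, the two bounds on $B_{n,T}$ give $\Pr(B_{n,T}\ge cq\lambda/2)\ge c/50$, and so $b_{n,T}$ is not tight. Since $A_{n,T}\pto33/64$, neither case allows $\sqrt{nT}(\widehat\beta-\beta)$ a limit law with mean zero.

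\subsection*{Theorem \ref{formula} proof}

It suffices to bound one coordinate of $B_{n,T}-q_{T-1}\gamma$. Let $w_r$ and $D_r$ be the $n$-vectors with entries $w_{i,r}$ and $\Gamma_{i,r}-\gamma$. By (\ref{kappa}) and (\ref{w}), $\sum_{i,r}w_{i,r}=\sum_t\kappa_t^2q_t$, and so
\[
B_{n,T}=\gamma\sum_{t=1}^{T-1}\kappa_t^2q_t+\sum_{r=1}^{T-1}w_r'D_r .
\]
Condition (\ref{turn}) implies $|q_t-q_{T-1}|\le k(T-t)$. By (\ref{kappa}), then, $|\sum_t\kappa_t^2q_t-q_{T-1}|\le q/T+k\ln T=o(\sqrt T)$.

For the second sum, Lemma \ref{lev} and $|h_{i,r}-h_{i,r-1}|\le1$ give
\[
\|w_r\|\le\sqrt{5q}\,\rho_r,\qquad\|w_r-w_{r-1}\|\le\frac{\sqrt{2k}}{T-r+1}.
\]
Let $m:=\lfloor T^{1/4}\rfloor$, and partition $\{1,\ldots,T-1\}$ into intervals $I$ with $m\le|I|\le2m$. Let $r_I$ minimize $\rho_r$ over $I$, and write $w_r=w_{r_I}+(w_r-w_{r_I})$. By A5, $E\|\sum_{r\in I}D_r\|\le|I|\sqrt n\,\varepsilon_m$ and $E\|D_r\|\le\sqrt n\,\varepsilon_1$. Hence
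\[
E\Big|\sum_{r\in I}w_r'D_r\Big|\le\sqrt{5qn}\,\varepsilon_m\sum_{r\in I}\rho_r+2m\sqrt{2kn}\,\varepsilon_1\sum_{r\in I}\frac1{T-r+1}.
\]
Summing over the intervals gives
\[
E\Big|\sum_rw_r'D_r\Big|\le C\sqrt n\,\big(\varepsilon_m\sqrt q\,\lambda+m\sqrt k\ln T\big).
\]
Because $k=O(1)$ and $q=O(T)$, we have $\sqrt q\,\lambda=O(\sqrt T)$. The bound is therefore $o(\sqrt{nT})$. The formula for $\theta_{n,T}$ follows from A3, the expression for $E(b_{n,T})$ in Theorem \ref{upper}, and $q/\sqrt{nT}\le\sqrt{q/T}=O(1)$.

\subsection*{Theorem \ref{clt} proof}

Let $\Lambda:=2+\ln T$. Then $\sum_t|f_{t,s}|\le\Lambda$ and $\sum_s|f_{t,s}|\le2$. Define $\alpha_s:=(\sum_i\|a_{i,s}\|^2)^{1/2}$ and $\widehat\alpha_s:=(\sum_i\|\widehat a_{i,s}\|^2)^{1/2}$. Since $P_t$ is a projection, $\alpha_s\le\sum_t|f_{t,s}|\,\|X_t^e\|$ and $\widehat\alpha_s\le\sum_t|f_{t,s}|\,\|\ddot X_t\|$. Also $E\|X_t^e\|^4\le E\|\ddot X_t\|^4\le Mn^2$. By Minkowski's inequality,
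\begin{equation}\label{alpha}
E\alpha_s^4+E\widehat\alpha_s^4\le Cn^2\Lambda^4 .
\end{equation}

\emph{Normality.} I use the following form of the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1 and the remarks after it). If the conditional variances of a martingale difference array have a sum that converges in probability to a constant $V$, and the sum of the fourth moments tends to zero, then the row sums converge in distribution to $N(0,V)$.

For a fixed vector $\pi$, let $Y_s:=(nT)^{-1/2}\sum_i\pi'a_{i,s}v_{i,s}$. The $Y_s$s are martingale differences, and $\sum_sE_sY_s^2=\pi'\Omega_{n,T}\pi\pto\pi'\Omega\pi$. Conditional independence and A6 give $E_sY_s^4\le C\alpha_s^4/(nT)^2$. By (\ref{alpha}), $\sum_sEY_s^4\le C\Lambda^4/T\rightarrow0$. Therefore
\begin{equation}\label{S}
S/\sqrt{nT}\dto N(0,\Omega).
\end{equation}
Lemma \ref{expand}(iii) and A3 now give the first claim.

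If $E_sv_{i,s}^2=\sigma^2$, then (\ref{iso}) gives $\Omega_{n,T}=\sigma^2(nT)^{-1}\sum_tX_t^{e\prime}P_tX_t^e$. This converges in probability to $\sigma^2A$ by Lemma \ref{expand}(ii), as stated after A7.

\emph{Variance estimation.} The matrices $a_{i,s}a_{i,s}'(v_{i,s}^2-E_sv_{i,s}^2)$ have mean zero and are uncorrelated. Their sum, divided by $nT$, has second moment at most $C\Lambda^4/T$ by (\ref{alpha}). Hence $(nT)^{-1}\sum_{i,s}a_{i,s}a_{i,s}'v_{i,s}^2\pto\Omega$.

Let $\widehat u_{i,s}:=\ddot y_{i,s}-\ddot x_{i,s}'\beta^\circ$ for $s<T$, and set $\widehat u_{i,T}=\ddot v_{i,T}=0$. By the Cauchy--Schwarz inequality, it remains to show that $\sum_{i,s}\|\widehat a_{i,s}\widehat u_{i,s}-a_{i,s}v_{i,s}\|^2=o_p(nT)$. Omitting subscripts, write
\[
\widehat a\widehat u-av=\widehat a(\widehat u-\ddot v)+(\widehat a-a)\ddot v+a(\ddot v-v).
\]

For the first term, $\sum_{i,s}(\widehat u_{i,s}-\ddot v_{i,s})^2\le\|\beta^\circ-\beta\|^2\sum_t\|\ddot X_t\|^2=O_p(1)$. Moreover, (\ref{alpha}) gives $\max_{i,s}\|\widehat a_{i,s}\|^2\le(\sum_s\widehat\alpha_s^4)^{1/2}=O_p(n\sqrt T\Lambda^2)$. The product is $o_p(nT)$.

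For the second term, $\widehat a_{i,s}-a_{i,s}=\sum_tf_{t,s}(P_tR_t)_i$. By (\ref{R}) and Lemma \ref{four} with $W_r=\kappa_tP_t$ for $t\le r\le T-1$, we have $\sum_iE\|(P_tR_t)_i\|^4\le Cn/(T-t+1)^2$. H\"older's inequality then gives
\[
\sum_{i,s}E\|\widehat a_{i,s}-a_{i,s}\|^4\le2\Lambda^3\sum_{i,t}E\|(P_tR_t)_i\|^4\le Cn\Lambda^3 .
\]
Since $E\ddot v_{i,s}^4\le16M$, it follows that $\sum_{i,s}E(\|\widehat a_{i,s}-a_{i,s}\|^2\ddot v_{i,s}^2)\le Cn\sqrt{T\Lambda^3}=o(nT)$.

For the third term, $E_s(\ddot v_{i,s}-v_{i,s})^2\le\sqrt M[(1-c_s)^2+(T-s)\kappa_s^2]\le C/(T-s+1)$ for $s<T$. The final bound also holds for $s=T$. Because $a_{i,s}$ is $\F_s$-measurable, the expected sum of squares is at most $C\sum_sE\alpha_s^2/(T-s+1)\le Cn\Lambda^3=o(nT)$.

\subsection*{Theorem \ref{correct} proof}

Substituting $\ddot X_t=X_t^e+R_t$ into $\check X_t$ gives
\[
\sum_t\check X_t'\ddot v_t=S+\sum_tR_t'(P_t-H_t)\ddot v_t+\sum_t(\tilde X_t-X_t^e)'H_t\ddot v_t .
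\]
The second term is $o_p(\sqrt{nT})$ by Lemma \ref{expand}(iv). Since $\tilde X_t-X_t^e=E_t(\tilde X_t-\ddot X_t)$, the third is $o_p(\sqrt{nT})$ by Lemma \ref{expand}(i), Jensen's inequality, and A8. Furthermore,
\[
\frac1{nT}\sum_t\check X_t'\ddot X_t=A_{n,T}+\frac1{nT}\sum_t(\tilde X_t-\ddot X_t)'H_t\ddot X_t\pto A
\]
by A3, A6, A8, and the Cauchy--Schwarz inequality. The limit distribution follows from (\ref{S}). Consistency of $\widehat\Omega$ then follows from Theorem \ref{clt}.

\subsection*{Lemma \ref{linear} proof}

(i) Assumptions A1 and A2 are immediate. With $\Phi_l:=\sum_{j\le l}\Psi_j$, we have $d_{i,t}=\Phi_{T-t}\epsilon_{i,t}$ and $\Gamma_{i,t}=\Phi_{T-t}E_t(\epsilon_{i,t}v_{i,t})$. This gives A4 with $p=2$.

Consider an average of $m$ consecutive $\Gamma_{i,r}$s. Replacing $\Phi_{T-r}$ by $\Phi_\infty$ changes it in $L^2$ by at most $Cm^{-1}\sum_{l=1}^m\sum_{j>l}\|\Psi_j\|$, which tends to zero. Replacing $E_r(\epsilon_{i,r}v_{i,r})$ by $\epsilon_{i,r}v_{i,r}$ then adds an average of martingale differences, whose $L^2$ norm is $O(m^{-1/2})$. The resulting average converges to $\gamma$ in $L^2$ by the ergodic theorem, and by stationarity the distance does not depend on the starting date. This proves A5.

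By Minkowski's inequality and $\sum_j\|\Psi_j\|<\infty$, an average of $m$ consecutive $\xi_{i,t}$s has second moment at most $C/m$. Hence
\begin{equation}\label{avg}
E\|\ddot x_{i,t}-\xi_{i,t}\|^2\le\frac C{T-t},\qquad E\|\tilde x_{i,t}-\ddot x_{i,t}\|^2\le\frac Ct+\frac C{T-t},
\end{equation}
and A8 follows.

(ii) Let $\Xi_t$ stack the $\xi_{i,t}'$s, and let $\overline\Xi_t$ be the average of $\Xi_s$ over $t-\min(t,L)<s\le t$. The columns of $\Xi_t-\overline\Xi_t$ lie in the column space of $Z_t$, because $\mu_i$ cancels from the corresponding difference of regressors. Thus $E\|(I_n-P_t)\Xi_t\|^2\le E\|\overline\Xi_t\|^2\le Cn/\min(t,L)$. With (\ref{avg}), this gives
\begin{equation}\label{proj}
\sum_tE\|P_t\ddot X_t-\Xi_t\|^2=o(nT).
\end{equation}
Hence $A_{n,T}=(nT)^{-1}\sum_{i,t}\xi_{i,t}\xi_{i,t}'+o_p(1)$. The time average for each unit converges in $L^1$ to $E(\xi_{i,t}\xi_{i,t}')$. The units are identically distributed, so their average does as well, for any $n$.

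(iii) Assumption A6 follows from the formula for $d_{i,t}$ and the fourth moments of $\epsilon_{i,t}$. By (\ref{avg}), (\ref{proj}), and Lemma \ref{expand}(ii), $\sum_tE\|P_tX_t^e-\ddot X_t\|^2=o(nT)$. Also, $\sum_tf_{t,s}\ddot x_{i,t}=\xi_{i,s}-T^{-1}\sum_{r=1}^T\xi_{i,r}$. Therefore (\ref{iso}) gives $\sum_{i,s}E\|a_{i,s}-\xi_{i,s}\|^2=o(nT)$.

Since $E_sv_{i,s}^2$ is bounded, $a_{i,s}$ can be replaced by $\xi_{i,s}$ in $\Omega_{n,T}$ with an error that is $o_p(1)$. Replacing $E_sv_{i,s}^2$ by $v_{i,s}^2$ then adds an average of uncorrelated, mean zero terms with bounded variances. The $L^1$ ergodic theorem gives A7, as in (ii).

\section*{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{5pt}

Alvarez, J., and M. Arellano (2003). The time series and cross-section asymptotics of dynamic panel data estimators. \emph{Econometrica} 71, 1121--1159.

Angrist, J. D., G. W. Imbens, and A. B. Krueger (1999). Jackknife instrumental variables estimation. \emph{Journal of Applied Econometrics} 14, 57--67.

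Arellano, M., and O. Bover (1995). Another look at the instrumental variable estimation of error-components models. \emph{Journal of Econometrics} 68, 29--51.

Bun, M. J. G., and J. F. Kiviet (2006). The effects of dynamic feedbacks on LS and MM estimator accuracy in panel data models. \emph{Journal of Econometrics} 132, 409--444.

Chao, J. C., N. R. Swanson, J. A. Hausman, W. K. Newey, and T. Woutersen (2012). Asymptotic distribution of JIVE in a heteroskedastic IV regression with many instruments. \emph{Econometric Theory} 28, 42--86.

Chernozhukov, V., I. Fern\'andez-Val, C. Huang, and W. Wang (2024). Arellano-Bond LASSO estimator for dynamic linear panel models. arXiv:2402.00584.

Gordin, M. I. (1969). The central limit theorem for stationary processes. \emph{Soviet Mathematics Doklady} 10, 1174--1176.

Hahn, J., and G. Kuersteiner (2002). Asymptotically unbiased inference for a dynamic panel model with fixed effects when both $n$ and $T$ are large. \emph{Econometrica} 70, 1639--1657.

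Hall, P., and C. C. Heyde (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

Hayakawa, K., M. Qi, and J. Breitung (2019). Double filter instrumental variable estimation of panel data models with weakly exogenous variables. \emph{Econometric Reviews} 38(9).

Hsiao, C., and Q. Zhou (2017). First difference or forward demeaning: Implications for the method of moments estimators. \emph{Econometric Reviews} 36, 883--897.

Hsiao, C., and Q. Zhou (2018). JIVE for panel dynamic simultaneous equations models. \emph{Econometric Theory} 34, 1325--1369.

Mikusheva, A., M. S\o lvsten, and B. Jing (2026). Estimation and exclusion restrictions in clustered linear models. arXiv:2508.12860.

Okui, R. (2009). The optimal choice of moments in dynamic panel data models. \emph{Journal of Econometrics} 151, 1--16.

Phillips, R. F. (2024). Forward orthogonal deviations GMM and the absence of large sample bias. arXiv:2212.14075, version of July 2024.

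Phillips, R. F. (2026). Forward orthogonal deviations GMM and the absence of large sample bias. \emph{Econometric Theory}, doi:10.1017/S0266466626100711.

\endgroup
\end{document}
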